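# Efficient Online Regression against Decision Trees with Limited Observation and Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online regression with limited observation, a learner may read only a few of the $d$ features of each example. Efficient algorithms are known for sparse linear models with well-conditioned features. For binary features, we remove both linearity and conditioning. The conditional mean of the label is a decision tree of depth $k$. The tree and the feature distribution are arbitrary, and only the leaf values are slightly perturbed at random. Our algorithm reads $5k$ features per round and, for fixed $k$, has regret $\tilde O(d^2\sqrt T)$ with high probability. Its running time is polynomial, with an exponent independent of $k$. Without the perturbation, every such algorithm suffers linear regret for $\Omega((d/5k)^k)$ rounds. To our knowledge, the learning guarantee is new even when all features are visible.

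## 1 Introduction

A physician orders a test, looks at the result, and then decides which test to order next. A procedure of this kind with a budget of $k$ tests is a decision tree of depth $k$. We ask whether a learner that is itself on such a budget can efficiently learn to predict as well as the best procedure.

Kale [12] posed this question for $k$-sparse linear predictors. Foster et al. [9] proved it computationally hard in general and asked which assumptions make it tractable. Ito et al. [10] gave polynomial-time algorithms for labels that follow a sparse linear model, when the features are linearly independent or satisfy the compatibility condition. Their algorithms estimate a linear model and then observe its heaviest features. They also note that such conditions are difficult to verify. We show that selecting features by linear regression works far more generally, once the numerical parameters of the target are not chosen exactly in the worst case.

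Table 1: Online regression with $k'$ observed features per round.

| Target | Features | Parameters | Result |
|---|---|---|---|
| sparse linear | arbitrary | worst case | hard for growing $k$ [9] |
| sparse linear | well conditioned | worst case | polynomial time [10] |
| tree | uniform binary | worst case | **regret $\Omega(\min\{T,(d/k')^k\})$ (Theorem 1)** |
| tree | arbitrary binary | random leaf values | **regret $\tilde O_k(d^2\sqrt T)$ (Theorem 2)** |
| any function of $k$ features | arbitrary binary | random linear term | **regret $\tilde O_k(d^2\sqrt T)$ (Theorem 8)** |

**Our contributions.** Let $\sigma$ be the size of the perturbation and $\delta$ the failure probability, and put
$$\Psi=\Big(\frac{\log (dT)}{\sigma\delta}\Big)^{2^{O(k)}} .$$
We give two algorithms. Both read $5k$ features per round, have regret at most $\Psi d^2\sqrt T$, and run in time $\Psi\cdot\mathrm{poly}(d,T)$.

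- Algorithm 1 handles any depth-$k$ tree with perturbed leaf values. Such a tree may involve $2^k-1$ different features.
- Algorithm 2 handles any function of $k$ features plus a small random linear term. This includes sparse linear models with perturbed weights. It chooses all its observations before the round starts, as in [10].

The features may be duplicated, linearly dependent, or correlated in any other way. The noise is arbitrary too. In particular, the labels may be $\pm1$, in which case they do not reveal which leaf was reached.

Since $\Psi\le g(k,\sigma,\delta)(dT)^{0.01}$ for some function $g$, the exponent of $d$ does not grow with $k$. The dependence on $k$ is doubly exponential, however. For constant $\sigma$ and $\delta$, the bounds remain polynomial up to $k=c\log\log d$. We leave open whether $\mathrm{poly}(d,2^k)$ is possible, and whether $5k$ can be lowered to $k$. The results are theoretical, and we report no experiments.

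**Overview of our techniques.** Without conditions on the features, the Lasso need not select a relevant feature. We show that it usually selects a set that nearly *spans* that feature. Move the label in the direction of the feature. The correlation of the residual with the feature then grows at a rate equal to the squared distance from the feature to the selected span. This correlation is bounded by the penalty parameter, so the distance is small for most of the movement. Adding Gaussian noise keeps the selected set polylogarithmic in size.

We apply this rule once for each level of the tree, and obtain a small space that nearly contains every leaf indicator. In that space we can compute the powers of the regression function. These reveal the leaves, and hence a good tree.

Two further steps are needed. First, high accuracy in a single pass would be too expensive, so we work relative to the previous tree and halve the error in each phase. Second, our own choices depend on the leaf values, which could destroy their randomness. Within a phase, each level uses a finer scale of that randomness than the earlier levels can see. Between phases, we resample the tree so that its law is dominated by one that does not depend on the leaf values.

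**Related work.** For sparse linear predictors, Kale et al. [13] and Li et al. [15] obtain further regret bounds under restricted isometry and compatibility. Cao et al. [4] study the minimax regret without regularity assumptions. Chandrasekaran et al. [6] treat arbitrary designs in batch sparse linear regression when the *support* is random. Our support is worst case.

Depth-$k$ trees can be learned under any distribution in time $d^{O(k)}$ [8]. The closest faster results restrict the distribution. They cover random trees under the uniform distribution [11], arbitrary trees under smoothed product distributions [14], and juntas under smoothed product distributions [3] or Markov random fields with smoothed external fields [5]. Random Boolean trees are hard for statistical queries if the distribution may depend on the tree and its labels [1].

We borrow several tools. Growing a dictionary one variable at a time follows [14]. Our selection rule is a noisy elastic net [17], and the use of Stein's identity to count its support comes from [18, 2]. The resampling step is the exponential mechanism [16]. Using noise to limit adaptivity is an idea from adaptive data analysis [7].

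## 2 Problem setting

**Online regression with limited observation.** In round $t=1,\dots,T$, an example $(\mathbf x_t,y_t)\in\{0,1\}^d\times[-1,1]$ arrives. The learner reads at most $k'$ features, one at a time, outputs $\hat y_t$, and then sees $y_t$. We write $x_i$ for the $i$th feature and add a free constant feature $x_0=1$. We assume $d,T\ge2$.

Nodes are binary strings of length at most $k$, and the $L=2^k$ strings of length $k$ are leaves. A *tree* $\pi$ assigns an index $\pi(v)\in\{0,\dots,d\}$ to each non-leaf node $v$. Its node indicators are
$$\varphi^\pi_\emptyset=1,\qquad \varphi^\pi_{v1}=\varphi^\pi_v\,x_{\pi(v)},\qquad \varphi^\pi_{v0}=\varphi^\pi_v\,(1-x_{\pi(v)}).$$
Leaf values $\theta\in[-1,1]^L$ define the predictor $f_{\pi,\theta}=\sum_{|v|=k}\theta_v\varphi_v^\pi$. Shorter branches are represented by testing $x_0$.

**Assumption (1)** Given the target, the examples are i.i.d., and $\mathbf x_t\sim\mathcal D$.

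**Assumption (2)** $\mathbf E[y\mid \mathbf x]=f(\mathbf x)$, where $f=f_{\pi^*,\theta}$.

The learner knows none of $\mathcal D$, $\pi^*$ and $\theta$.

**Regret.** We compare with the best tree in hindsight:
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\pi,\theta'}\sum_{t=1}^T(f_{\pi,\theta'}(\mathbf x_t)-y_t)^2 .$$
A $k$-sparse linear predictor clipped to $[-1,1]$ is such a tree, so $R_T$ also bounds the regret considered in [10].

**Notation.** Norms and inner products of functions are those of $L^2(\mathcal D)$. The *weight* of a linear combination is the $\ell_1$ norm of its coefficients. We put $\varphi_v=\varphi_v^{\pi^*}$, let $W$ be the span of these functions, and define
$$\operatorname{err}(\pi)=\max_v\|\varphi_v^\pi-\varphi_v\| .$$
For a positive definite matrix $\Gamma$, let $\|c\|_\Gamma^2=c^\top\Gamma c$. Real arithmetic and Gaussian draws have unit cost, and convex quadratic programming is used as a polynomial-time subroutine.

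## 3 Extra assumptions on the target

The distribution $\mathcal D$ and the tree $\pi^*$ are fixed first. We then assume one of the following, for a known $\sigma\in(0,1]$.

**(R1) Random leaf values.** The vector $\theta\in[-1,1]^L$ is random, with density at most $\sigma^{-L}$. For example, each leaf value may be drawn independently and uniformly from its own interval of length $\sigma$.

**(R2) Random linear term.** We have $f=f_0(x_{\pi^*_1},\dots,x_{\pi^*_k})+\sum_{j=1}^k w_jx_{\pi^*_j}$, where $f_0$ is fixed, $|f_0|\le1-k\sigma$, and $w$ is uniform on $[-\sigma,\sigma]^k$.

The noise distribution may depend on $\mathbf x$ and on the random parameters.

**Hardness result.** Without such an assumption, the exponent of $d$ must grow with $k$, even for independent features and unlimited computation.

**Theorem 1.** *Let $\mathcal D$ be uniform and $k\le k'\le d$. For every learner there is a target satisfying Assumptions (1) and (2) with $\mathbf E[R_T]\ge\frac12\min\{T,\lfloor\frac12(d/k')^k\rfloor\}$.*

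*Proof.* Choose a uniformly random $k$-set $S$ and let $y=(-1)^{\sum_{i\in S}x_i}$. The best tree has zero loss. Let $B_t$ be the event that none of the rounds $1,\dots,t$ reads all of $S$. A transcript of these rounds that lies in $B_t$ has the same probability as in the model where labels are independent fair signs.

In that model, the transcript is independent of $S$. Hence $\Pr[B_t]\ge1-t\binom{k'}k/\binom dk\ge1-t(k'/d)^k$. Also, $B_t$ and $\hat y_t$ are determined before $y_t$ is seen, so $\mathbf E[(\hat y_t-y_t)^2\mathbf 1_{B_t}]\ge\Pr[B_t]$. Sum over $t\le\min\{T,\frac12(d/k')^k\}$. ∎

## 4 Algorithm for random leaf values

The main component is a procedure $\mathtt{Learn}(\varepsilon,\delta)$, for $\varepsilon,\delta\in(0,\frac12]$, that reads at most $4k$ features per example. Its parameters are
$$\Delta=\frac{\delta}{2L^2},\qquad \Lambda=L(2/\Delta)^L,\qquad H=23^k2^LL\Lambda,\qquad I=\lceil\log_2(L/\sqrt\varepsilon)\rceil,$$
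and an integer $M=(\log(2d/\varepsilon)/\delta)^{O(L^2)}$ large enough that
$$M\ge\max\{100\cdot2^{L^2},\ 2kH\log(2dM),\ 4(I+1)(L+1)e^{6L}/\delta\}.\tag{1}$$
Let $K_0=M^{2k+1}$, $K_j=K_{j-1}^{16}$, and $\bar K=K_k$.

**Procedure** $\mathtt{Learn}(\varepsilon,\delta)$

1. Let $\mathcal F$ consist of one fixed tree.
2. For each phase $r=1,\frac12,\dots,2^{-I}$, put $\rho=r/M$ and $\zeta=r^2/(d\bar K^8)$, and do the following.
   - Set $\mathcal C=\{1\}\cup\bigcup_{\pi\in\mathcal F}\mathtt{Span}(\pi)$.
   - Set $\mathcal G=\mathtt{Decode}(\mathcal C)$.
   - Set $\mathcal F=\{\mathtt{Resample}(\pi):\pi\in\mathcal G\}$.
3. Return the predictor $f_{\pi,\theta'}$, with $\pi\in\mathcal G$ and $\theta'\in[-1,1]^L$, that minimizes the estimate of $\sum_{|v|=k}(\theta_v'^2\,\mathbf E[\varphi_v^\pi]-2\theta'_v\,\mathbf E[y\varphi_v^\pi])$.

**Estimating expectations.** The procedure accesses data only by estimating expectations of functions that are bounded by $1$ and depend on $y$ and at most $4k$ features. Each estimate is an average over fresh examples, with tolerance $\zeta$. There will be at most $d^2\bar K^{O(1)}$ estimates. By Hoeffding's inequality, $O(\zeta^{-2}\log(d\bar K))$ examples each make them all accurate with probability at least $1-\delta/4$.

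In the analysis, we replace any inaccurate estimate by the exact value. This changes the run with probability at most $\delta/4$. The estimate of a given function that does not involve $y$ still has a law that does not depend on $\theta$.

**The selection rule.** For $\Gamma\succ0$ of order $n$, $\mu>0$ and $b\in\mathbb R^n$, define
$$\beta(b)=\arg\min_\beta\ \tfrac12\beta^\top\Gamma\beta-b^\top\beta+\mu\|\beta\|_1,\qquad A(b)=\operatorname{supp}\beta(b).$$

**Computing $\mathtt{Span}(\pi)$.** Let $P$ be the orthogonal projection onto the span of the leaf indicators of $\pi$, and let $Q$ be the complementary projection. For each leaf $v$, estimate $p_v=\mathbf E[\varphi^\pi_v]$ by $\hat p_v$. Let $\mathcal Z$ consist of the functions $r(\hat p_v+r^2)^{-1/2}\varphi_v^\pi$.

Start with $\mathcal A_0=\emptyset$. For levels $j=1,\dots,k$, write $K=K_{j-1}$, $\lambda=\mu=K^{-6}$ and $\tau=K^{-14}$, and take three steps.

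1. Form a dictionary $\mathcal B_j$. It contains $ax_i$ and $a(1-x_i)$ for all $a\in\mathcal A_{j-1}\cup\mathcal Z$ and $0\le i\le d$. It also contains each function $\varphi^\pi_u(x_i-x_{\pi(u)})$ with $|u|=j-1$ whose estimated squared norm is at most $5r^2$.
2. For $a,a'\in\mathcal B_j$, estimate $G_{aa'}=\langle Qa,a'\rangle/r^2$ and $b_a=\langle Qa,f\rangle/r^2$, obtaining a symmetric $\hat G$ and a vector $\hat b$. Put $\Gamma=\hat G+2\lambda\,\mathrm{Id}$.
3. Draw $\xi\sim N(0,\tau\Gamma)$ and let $\mathcal A_j=A(\hat b+\xi)\subseteq\mathcal B_j$. If $|\mathcal A_j|>K_j$, replace it by $\emptyset$.

Return $\mathcal A_k\cup\mathcal Z$ together with the leaf indicators of $\pi$. This is at most $\bar K^2$ functions.

By induction, each member of $\mathcal B_j$ is bounded by $1$, has norm at most $3r$, and depends on at most $k+j$ features. Also $n:=|\mathcal B_j|\le10dK$.

Step 2 uses the identity
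$$\mathbf E[(Qa)g]=\mathbf E[ag]-\sum_{|v|=k}\mathbf E[a\varphi^\pi_v]\,\mathbf E[g\varphi^\pi_v]/p_v$$
for $g=a'$ and $g=y$, with $0/0=0$. The map $(u,w,p)\mapsto uw/p$ has partial derivatives bounded by $1$ on the cone $|u|,|w|\le p$. We clip the estimates into this cone, so each entry of $\hat G$ and $\hat b$ has error at most $4L\zeta/r^2$. Since $4Ln\zeta/r^2\le\lambda$,
$$G+\lambda\,\mathrm{Id}\preceq\Gamma\preceq G+3\lambda\,\mathrm{Id},\qquad \Gamma_{aa}\le10.\tag{2}$$

**Computing $\mathtt{Decode}(\mathcal C)$.** We first approximate the powers of $f$. Let $h_0=1$. For $m=0,\dots,L-2$, let $h_{m+1}$ minimize the estimate of $\|h\|^2-2\mathbf E[yhh_m]$ over combinations $h$ of $\mathcal C$ of weight at most $L\bar K^2$. The exact objective differs from $\|h-fh_m\|^2$ by a constant. For a function $g$, let $\operatorname{sc}(g)$ be the estimated value of
$$\min_{\|\alpha\|_1\le\Lambda}\Big\|g-\sum_{m=0}^{L-1}\alpha_mh_m\Big\| .$$

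Put $\rho_j=23^j2^LL\Lambda\rho$. For a path indicator $q$ at depth $j<k$, consider the indices $i$ with $\operatorname{sc}(qx_i)\le3\rho_j$. Let $\operatorname{Rep}(q)$ be a maximal subset of them in which the estimated distances $\|qx_i-qx_{i'}\|$ all exceed $21\rho_j$. Truncate it to $2^L$ indices if it is larger, and use $\{0\}$ if it is empty. Return all trees $\pi$ with $\pi(v)\in\operatorname{Rep}(\varphi_v^\pi)$ at every non-leaf node. They are generated from the root down, and there are at most $2^{L^2}$ of them.

It follows that $|\mathcal C|<\bar K^3$ in every phase. In $\mathtt{Decode}$ we add $\bar K^3\zeta\,\mathrm{Id}$ to each estimated Gram matrix, which makes both minimizations convex. The squared norm of a combination of weight $w$ is then known to within $2\bar K^3w^2\zeta$. By the choice of $\zeta$, each $h_{m+1}$ minimizes the exact objective up to $\rho^2$, and all scores and distances have error at most $\rho_0$.

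**Computing $\mathtt{Resample}(\pi)$.** For each non-leaf $v$ and each $i$, let $\hat m_v(i)$ estimate $\|\varphi^\pi_vx_i-\varphi^\pi_{v1}\|$. Its error is at most $\sqrt\zeta\le H\rho$. Independently for each $v$, draw $\pi'(v)=i$ with probability proportional to $\exp(-\hat m_v(i)/(H\rho))$. Return $\pi'$.

**Algorithm 1.** Let $J=\lceil\log_2T\rceil$ and $\delta'=\delta(\sigma/2)^L/(2J)$. Run $\mathtt{Learn}(2^{-j},\delta')$ for $j=1,\dots,J$ in turn on the arriving examples. In every round, spend $k$ further observations to predict with the most recently returned tree, or predict $0$ if there is none.

**Regret bound of Algorithm 1.**

**Theorem 2.** *Suppose that Assumptions (1), (2) and (R1) hold, and let $\delta\in(0,\frac12]$. Algorithm 1 reads at most $5k$ features per round and runs in time $\Psi\cdot\mathrm{poly}(d,T)$. For every $\mathcal D$ and $\pi^*$, with probability at least $1-\delta$ over the leaf values, the examples and the algorithm,*
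$$R_T\le\Psi\, d^2\sqrt T .$$

The proof takes up the remainder of the section. We start with the selection rule. For $c\in\mathbb R^n$ and $A\subseteq[n]$, let
$$D(c,A)=\min\{\|c-c'\|_\Gamma:\operatorname{supp}c'\subseteq A\}.$$

**Lemma 3.** *(i) For all $b,\gamma,c\in\mathbb R^n$ and $\ell>0$,*
$$\frac1\ell\int_0^\ell D(c,A(b+s\gamma))^2\,ds\le\|\gamma-\Gamma c\|^2_{\Gamma^{-1}}+\frac{4\mu\|c\|_1}{\ell}.$$
*(ii) If $\|b\|_{\Gamma^{-1}}\le Y$, $\xi\sim N(0,\tau\Gamma)$ and $p=\Pr[\|\xi\|_\infty>\mu/2]$, then*
$$\mathbf E|A(b+\xi)|\le Y^2/(4\tau)+4n\sqrt p .$$

*Proof.* The optimality conditions say that $\|b-\Gamma\beta\|_\infty\le\mu$, and that $(b-\Gamma\beta)_i=\mu\operatorname{sign}\beta_i$ on the support. The vectors $b$ with a given sign pattern of $\beta(b)$ form a convex set. On it, $\beta$ is affine with linear part $J_A$, the matrix $(\Gamma_{AA})^{-1}$ padded with zeros. Strong convexity makes $\beta$ Lipschitz.

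(i) Put $N_A=\Gamma^{-1}-J_A$. Since $\Gamma^{1/2}J_A\Gamma^{1/2}$ is an orthogonal projection, we have $0\preceq N_A\preceq\Gamma^{-1}$ and $D(c,A)^2=(\Gamma c)^\top N_A\Gamma c$. Let $\eta=\|\gamma-\Gamma c\|_{\Gamma^{-1}}$ and
$$\psi(s)=c^\top\big(b+s\gamma-\Gamma\beta(b+s\gamma)\big).$$
Then $|\psi|\le\mu\|c\|_1$. For all but finitely many $s$, with $A=A(b+s\gamma)$ and $D=D(c,A)$, the Cauchy–Schwarz inequality gives
$$\psi'(s)=(\Gamma c)^\top N_A\gamma\ge D^2-\eta D\ge\tfrac12(D^2-\eta^2).$$
Integrating proves (i).

(ii) Write $\beta=\beta(b+\xi)$. Gaussian integration by parts gives $\mathbf E[\xi^\top\beta]=\tau\mathbf E\operatorname{tr}(\Gamma J_A)=\tau\mathbf E|A|$. By optimality,
$$(b+\xi)^\top\beta=\|\beta\|_\Gamma^2+\mu\|\beta\|_1 .$$
If $\|\xi\|_\infty\le\mu/2$, then $\xi^\top\beta\le\mu\|\beta\|_1-\xi^\top\beta=b^\top\beta-\|\beta\|_\Gamma^2\le Y^2/4$.

In general, put $X=\|\xi\|_{\Gamma^{-1}}$. Then $\|\beta\|_\Gamma\le Y+X$, so $\xi^\top\beta\le Y^2/4+2X^2$. Since $\mathbf EX^4\le3\tau^2n^2$, Cauchy–Schwarz yields $\mathbf E[\xi^\top\beta]\le Y^2/4+4\tau n\sqrt p$. ∎

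Call a set of functions *good* for phase $r$ if every true leaf indicator is within $\rho=r/M$ of a combination of its members of weight at most $\bar K^2$.

**Lemma 4.** *Let $\theta$ be uniform on $[-1,1]^L$, and let $\pi$ be a fixed tree with $\operatorname{err}(\pi)\le r$. Then $\mathtt{Span}(\pi)$ is good with probability at least $1-1/M$ over $\theta$ and the call.*

*Proof.* Put $e_v=\varphi_v-\varphi_v^\pi$. Then $|e_v|\le1$, $\|e_v\|\le r$ and $Q\varphi_v=Qe_v$. In particular, $\|Qf\|\le Lr$.

At a given level, write $\Phi c=\sum_ac_aa$ and $\Phi^*g=(\langle Qa,g\rangle/r^2)_a$, so that $b=\Phi^*f$ and $G=\Phi^*\Phi$. By (2), $c^\top\Phi^*g\le\|c\|_\Gamma\|Qg\|/r$ for all $c$. Hence
$$\|\Phi^*g\|_{\Gamma^{-1}}\le\|Qg\|/r.\tag{3}$$

*An ideal run.* Two Gaussians with covariance $\tau\Gamma$ and means $b,b'$ are within total variation distance $\|b-b'\|_{\Gamma^{-1}}/\sqrt\tau$. Replacing $\hat b$ by $b$ therefore changes the law of the run by at most
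$$4L\sqrt n\,\zeta/(r^2\sqrt{\lambda\tau})\le1/K$$
per level. We analyze the run with this replacement. It depends on $\theta$ only through the vectors $b$, which are linear in $\theta$, so it is defined for every $\theta\in\mathbb R^L$.

*Size.* By (3), Lemma 3(ii) applies with $Y=L$. By (2), $p\le2ne^{-K^2/80}$. Since $n\le10dK$ and $\log d\le M\le K^{1/3}$, we get $4n\sqrt p\le1$ and $\mathbf E|A(b+\xi)|\le K^{15}$. Thus step 3 discards its set with probability at most $1/K$.

*The invariant.* Let $\eta_j=M^{2j}/K_0$, so that $\eta_k=1/M$. Let $\mathcal I_j$ be the statement that every $e_v$ with $|v|=j$ is within $\eta_jr$ of a combination of $\mathcal A_j\cup\mathcal Z$ of weight at most $K_j$. This statement does not involve $\theta$. It holds for $j=0$, because $e_\emptyset=0$.

Assume $\mathcal I_{j-1}$. For $|u|=j-1$, put $g_u=\varphi^\pi_u(x_{\pi^*(u)}-x_{\pi(u)})$. Then
$$e_{u1}=e_u\,x_{\pi^*(u)}+g_u,\qquad e_{u0}=e_u\,(1-x_{\pi^*(u)})-g_u .$$
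The first identity gives $\|g_u\|\le2r$, so $g_u\in\mathcal B_j$. Therefore each $v$ with $|v|=j$ has a coefficient vector $c$ on $\mathcal B_j$ with
$$\|c\|_1\le2K,\qquad\|e_v-\Phi c\|\le\eta_{j-1}r .$$
Let the *history* $\mathcal H$ consist of the sets $\mathcal A_1,\dots,\mathcal A_{j-1}$ and all label-free estimates through level $j$. We choose $c$ as a function of $\mathcal H$ alone. With $\gamma=\Phi^*e_v$, (2) and (3) give
$$\|\gamma-\Gamma c\|_{\Gamma^{-1}}\le\|\Phi^*(e_v-\Phi c)\|_{\Gamma^{-1}}+3\sqrt\lambda\,\|c\|_2\le2\eta_{j-1}.\tag{4}$$

*The remaining randomness.* Fix $v$ with $|v|=j$, and let $\omega\in\{0,1\}^L$ mark the leaves below $v$. Replacing $\theta$ by $\theta+s\omega$ adds $s\varphi_v$ to $f$, and so adds $s\gamma$ to $b$.

Let $\mathsf P_\theta$ be the law of $\mathcal H$ given $\theta$. Every earlier level has noise parameter at least $1/K$. By (3), its vector $b$ moves by at most $s$ in the corresponding $\Gamma^{-1}$ norm. Coupling the levels one at a time shows that $\mathsf P_\theta$ and $\mathsf P_{\theta+s\omega}$ are within distance $ks\sqrt K$. The laws of $\theta$ and $\theta+s\omega$ are within distance $Ls$.

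Now draw $s$ uniformly from $[0,K^{-2}]$, independently of everything else. By the last two bounds, the pairs $(\theta,\mathcal H)$ and $(\theta+s\omega,\mathcal H)$, where $\mathcal H\sim\mathsf P_\theta$ in both, are within total variation distance $1/K$.

For the second pair, condition on $\theta$, on $\xi$, and on a history satisfying $\mathcal I_{j-1}$. Lemma 3(i) and (4) give
$$\mathbf E_s\,D(c,A(b+\xi+s\gamma))^2\le4\eta_{j-1}^2+8K^{-3}\le5\eta_{j-1}^2 .$$
Apply Markov's inequality and return to the first pair:
$$\Pr[\mathcal I_{j-1}\text{ and }D(c,A(b+\xi))>\eta_j/2]\le20M^{-4}+1/K.\tag{5}$$

*Restoring the invariant.* Suppose that $\mathcal A_j$ is not discarded and $D(c,\mathcal A_j)\le\eta_j/2$. Let $c'$ attain this distance, and put $g=e_v-\Phi c'$. By (2),
$$\|Qg\|\le(\eta_{j-1}+\eta_j/2)r\le\eta_jr,\qquad\|c'\|_1\le2K+\sqrt{K_j/\lambda}\le2K^{11}.$$
With $B=3K^{11}$, we have $|g|\le B$ and $\|g\|\le3Br$. The value $m$ of $Pg$ on a leaf $u$ of $\pi$ therefore satisfies
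$$m^2(\hat p_u+r^2)\le m^2(p_u+2r^2)\le11B^2r^2 .$$
So $Pg$ is a combination of $\mathcal Z$ of weight at most $4LB$. The combination $\Phi c'+Pg$ has weight at most $K^{16}=K_j$ and differs from $e_v$ by $Qg$. If this happens for all $v$ with $|v|=j$, then $\mathcal I_j$ holds.

There are $k$ levels and fewer than $2L$ nodes, and $K\ge M^3$. The total failure probability is at most $(2k+4L)/M^3\le1/M$. Finally, $\mathcal I_k$ and $\varphi_v=\varphi_v^\pi+e_v$ show that the output is good. ∎

Say that $\theta$ is *separated* if its entries differ pairwise by at least $\Delta$.

**Lemma 5.** *If $\mathcal C$ is good and $\theta$ is separated, then $\mathtt{Decode}(\mathcal C)$ contains a tree $\pi$ with $\operatorname{err}(\pi)\le H\rho$.*

*Proof.* Put $\epsilon_m=\|h_m-f^m\|$. The function $f^{m+1}=\sum_v\theta_v^{m+1}\varphi_v$ is within $L\rho$ of a feasible combination, and $|f|\le1$. Hence $\|h_{m+1}-fh_m\|\le L\rho+\epsilon_m+\rho$, and so $\epsilon_{m+1}\le2\epsilon_m+2L\rho$. It follows that $\epsilon_m\le2^LL\rho=\rho_0/\Lambda$ for all $m<L$.

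Let $W_{01}$ be the set of $\{0,1\}$-valued functions in $W$. It has at most $2^L$ members. Each Lagrange polynomial for the points $\theta_v$ has coefficients of $\ell_1$ norm at most $(2/\Delta)^{L-1}$. Thus each member of $W_{01}$ equals $\sum_{m<L}\alpha_mf^m$ for some $\alpha$ with $\|\alpha\|_1\le\Lambda$. Conversely, every such sum lies in $W$. Therefore
$$\operatorname{dist}(g,W)-2\rho_0\le\operatorname{sc}(g)\le\operatorname{dist}(g,W_{01})+2\rho_0.\tag{6}$$

If $\operatorname{sc}(qx_i)\le3\rho_j$, then $qx_i$ is within $5\rho_j$ of $W$. It is $\{0,1\}$-valued, so rounding shows that it is within $10\rho_j$ of $W_{01}$. Two such functions near the same member of $W_{01}$ have estimated distance at most $21\rho_j$. Hence $\operatorname{Rep}(q)$ is never truncated.

We build $\pi$ from the root, maintaining $\|\varphi_v^\pi-\varphi_v\|\le\rho_j$ for $|v|=j$. Let $q=\varphi_v^\pi$. By (6), $\operatorname{sc}(qx_{\pi^*(v)})\le3\rho_j$. By maximality, some $i\in\operatorname{Rep}(q)$ has $\|qx_i-qx_{\pi^*(v)}\|\le22\rho_j$. Setting $\pi(v)=i$ gives error at most $23\rho_j=\rho_{j+1}$ at both children. Finally, $\rho_k=H\rho$. ∎

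The tree in Lemma 5 may depend on $\theta$ in any way, whereas Lemma 4 needs a fixed tree. Resampling closes this gap.

**Lemma 6.** *For each phase there is a distribution $\nu$ on trees, not depending on $\theta$, such that $\nu(\operatorname{err}>r/2)\le L/M$ and the following holds. Whenever $\operatorname{err}(\pi)\le H\rho$, $\mathtt{Resample}(\pi)$ returns each tree $\pi'$ with probability at most $e^{6L}\nu(\pi')$.*

*Proof.* Define $\nu$ as in $\mathtt{Resample}$, with $m_v(i)=\|\varphi_vx_i-\varphi_{v1}\|$ in place of $\hat m_v(i)$. These numbers depend only on $\mathcal D$ and $\pi^*$. If $\operatorname{err}(\pi)\le H\rho$, then $|\hat m_v(i)-m_v(i)|\le3H\rho$. The probabilities at each node thus differ by a factor of at most $e^6$.

Since $m_v(\pi^*(v))=0$, each normalizing sum of $\nu$ is at least $1$. So under $\nu$, the event $m_v(\pi'(v))>H\rho\log(2dM)$ has probability at most $1/M$. The error at a child of $v$ exceeds the error at $v$ by at most $m_v(\pi'(v))$. By (1), with probability at least $1-L/M$ we have $\operatorname{err}(\pi')\le kH\rho\log(2dM)\le r/2$. ∎

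**Lemma 7.** *Let $\theta$ be uniform on $[-1,1]^L$. With probability at least $1-\delta$, $\mathtt{Learn}(\varepsilon,\delta)$ returns a depth-$k$ tree predictor $\hat f$ with $\|\hat f-f\|^2\le\varepsilon$. It uses $d^4\bar K^{O(1)}\varepsilon^{-2}$ examples and time $\mathrm{poly}(d,\bar K,1/\varepsilon)$, where $\bar K=(\log(2d/\varepsilon)/\delta)^{2^{O(k)}}$.*

*Proof.* The vector $\theta$ fails to be separated with probability at most $\binom L2\Delta\le\delta/4$. Every tree has error at most $1$, so by Lemma 4 the first set $\mathcal C$ is good except with probability $1/M$.

Consider the phase $r/2$ that follows phase $r$. Let $F(\theta,\pi)$ be the probability, given $\theta$, that a call $\mathtt{Span}(\pi)$ in phase $r/2$ is not good. This does not depend on the past, because the call uses fresh examples.

Suppose that $\theta$ is separated and $\mathcal C$ is good in phase $r$. By Lemma 5, $\mathcal G$ has a first member with error at most $H\rho$. Given $\theta$ and the past, its resampled version has law at most $e^{6L}\nu$. The next set $\mathcal C$ is good if the call on this one tree is good. By Lemmas 4 and 6,
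$$\Pr[\text{separated, phase $r$ good, phase $r/2$ not good}]\le e^{6L}\,\mathbf E_{\pi\sim\nu}\mathbf E_\theta F(\theta,\pi)\le e^{6L}\,\frac{L+1}M .$$
By (1), these failures, including that of the first phase, total at most $\delta/4$. Inaccurate estimates add another $\delta/4$.

If no failure occurs, the last $\mathcal G$ contains a tree $\pi$ with $\operatorname{err}(\pi)\le r/2$, where $r\le\sqrt\varepsilon/L$. Then $\|f_{\pi,\theta}-f\|^2\le\varepsilon/4$. The objective in step 3 of $\mathtt{Learn}$ equals $\|f_{\pi,\theta'}-f\|^2-\|f\|^2$ and is estimated to within $3L\zeta$. Hence $\|\hat f-f\|^2\le\varepsilon/4+6L\zeta\le\varepsilon$.

For the cost, there are at most $M$ phases. Each dictionary has at most $10d\bar K$ members, and $\mathtt{Decode}$ visits at most $L2^{L^2}$ paths. This gives $d^2\bar K^{O(1)}$ estimates, each of tolerance at least $\varepsilon/(d\bar K^9)$. The optimization problems are convex quadratic programs of size $\mathrm{poly}(d,\bar K)$. ∎

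*Proof of Theorem 2.* The density of $\theta$ is at most $(2/\sigma)^L$ times the uniform density. (For $\theta$ outside its support, define the labels to be $\pm1$ with the required mean.) By Lemma 7 and the choice of $\delta'$, all $J$ runs succeed with probability at least $1-\delta/2$.

Run $j$ takes at most $N4^j$ rounds, where $N=d^4(\log(dT)/(\sigma\delta))^{2^{O(k)}}$. A round $t$ during run $j$ thus has $t\le2N4^j$. The predictor $\hat f_t$ used in that round satisfies
$$\|\hat f_t-f\|^2\le2^{1-j}\le\sqrt{8N/t}.$$
After the last run, the error is at most $1/T$. Hence $\sum_t\|\hat f_t-f\|^2=O(\sqrt{NT})$.

Fix a comparator $g$. Given $\theta$ and the past, the difference $(\hat y_t-y_t)^2-(g(\mathbf x_t)-y_t)^2$ lies in $[-4,4]$ and has mean $\|\hat f_t-f\|^2-\|g-f\|^2$. Rounding the leaf values of a comparator to multiples of $1/T$ changes its total loss by at most $4$, and leaves at most $((d+1)(2T+1))^L$ comparators. By Azuma's inequality and a union bound, except with further probability $\delta/2$,
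$$R_T=O\big(\sqrt{NT}+\sqrt{TL\log(dT/\delta)}\big)\le\Psi d^2\sqrt T .$$
The running time follows from Lemma 7. ∎

## 5 Algorithm for a random linear term

Under (R2) there are only $k$ random parameters, so the target cannot be moved in the direction of an arbitrary node indicator. We instead span the $k$ relevant features separately and multiply the approximations. The approximations can be large pointwise, so each must be much more accurate than the one before.

**Algorithm 2.** We now use tuples $\pi=(\pi_1,\dots,\pi_k)$, regarded as trees whose $j$th test is always $x_{\pi_j}$. Redefine
$$\operatorname{err}(\pi)=\max_j\|x_{\pi_j}-x_{\pi_j^*}\| .$$
Algorithm 2 is Algorithm 1 with four changes.

- Take $\delta'=\delta/(2J)$. In $\mathtt{Learn}(\varepsilon,\delta)$, take $\Delta=\sigma\delta/(2L^2)$ and choose $M=(\log(2d/\varepsilon)/(\sigma\delta))^{O(L^2)}$ satisfying (1). In particular, $M\ge11/\sigma$.
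- In $\mathtt{Span}$, the dictionary at level $j$ consists of the functions $x_i-x_{\pi_j}$ with estimated squared norm at most $5r^2$. Return all products $a_1\cdots a_k$ with $a_j\in\mathcal A_j\cup\mathcal Z\cup\{1,x_{\pi_j}\}$.
- $\mathtt{Decode}$ returns all tuples with entries in $\operatorname{Rep}(1)$, computed at depth $0$.
- $\mathtt{Resample}$ redraws each $\pi_j$ using the estimated distances $\|x_i-x_{\pi_j}\|$.

Each product depends on the features of $\pi$ and at most $k$ others, so $4k$ observations still suffice for every estimate. Also
$$\prod_{i=1}^j2K_i\le2^kK_j^{16/15}\le K_j^{3/2},\tag{7}$$
so $\mathtt{Span}$ still returns at most $\bar K^2$ functions.

**Theorem 8.** *Under Assumptions (1), (2) and (R2), Algorithm 2 satisfies the conclusions of Theorem 2, with the probability taken over $w$, the examples and the algorithm. It chooses all of its observations in a round before seeing any of them.*

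*Proof.* We first prove the analogue of Lemma 4. Fix $\pi$ with $\operatorname{err}(\pi)\le r$, and put $e_j=x_{\pi_j^*}-x_{\pi_j}$. The two tuples of features disagree with probability at most $kr^2$, so $\|Qf\|\le2\sqrt k\,r\le Lr$. The passage to the ideal run and the size bound are therefore unchanged.

The function $e_j$ belongs to the dictionary at level $j$. Let $c$ be its coordinate vector. Neither the dictionary nor $\Gamma$ depends on $w$. The vector $b$ is affine in $w_j$ with slope $\gamma=\Phi^*e_j=Gc$, and (2) gives $\|\gamma-\Gamma c\|_{\Gamma^{-1}}\le3K^{-3}$. Lemma 3(i), applied to $w_j\in[-\sigma,\sigma]$, yields
$$\mathbf E\,D(c,A(b+\xi))^2\le9K^{-6}+2K^{-6}/\sigma\le K^{-5}.$$
So $D(c,A(b+\xi))\le K^{-2}$ except with probability $1/K$. The total failure probability over all levels is at most $3k/K_0\le1/M$.

If no failure occurs, the last step of the proof of Lemma 4 gives a function $u_j$ with
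$$\|x_{\pi^*_j}-u_j\|\le K_{j-1}^{-2}\,r .$$
Both $u_j$ and $1-u_j$ are combinations of $\mathcal A_j\cup\mathcal Z\cup\{1,x_{\pi_j}\}$ of weight at most $2K_j$, and so are bounded by $2K_j$.

A true leaf indicator is a product whose $j$th factor is $x_{\pi_j^*}$ or $1-x_{\pi_j^*}$. Replace the factors by $u_j$ or $1-u_j$ in the order $j=1,\dots,k$. By (7), the $j$th replacement changes the product by at most $K_{j-1}^{3/2}K_{j-1}^{-2}r$ in norm. The total change is at most $kK_0^{-1/2}r\le r/M$, and the final product has weight at most $\bar K^2$. Thus the output is good.

For Lemma 5, each $x_{\pi_j^*}$ lies in $W_{01}$. By (6), it is within $22\rho_0\le H\rho$ of a feature indexed by $\operatorname{Rep}(1)$. Lemma 6 holds with the ideal distances $\|x_i-x_{\pi_j^*}\|$, which do not depend on $w$.

Finally, the difference of the values at two distinct leaves is $\pm w_j$ plus a term independent of $w_j$, for some $j$. Separation therefore fails with probability at most $\binom L2\Delta/\sigma\le\delta/4$. The proofs of Lemma 7 and Theorem 2 now apply with $w$ in place of $\theta$, and no change of density is needed. ∎
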